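# A Staircase of Gains on the Central Path of Data-Driven LQ Control for Linear Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent semidefinite program (SDP) computes the finite-horizon linear quadratic (LQ) controller of a linear time-varying (LTV) system with $n$ states and $m$ inputs from $n+m$ experiments. This paper asks which controller that SDP yields when a barrier method solves it to a finite parameter $\mu$. For noise-free data and invertible state matrices, the optimum is never unique, and the central path converges to the value function plus *half* of the advantage, rather than to the Q-function. The cost from time zero is nevertheless within $(n+2m)N\mu$ of optimal on a horizon $N$. Under uniform controllability and uniform bounds on the system matrices, the weights and the relevant inverses, we determine the largest gain error in each controllability window, up to constants independent of $\mu$, time and horizon. The gains are accurate only for a number of steps of order $\log(1/\mu)$. Moreover, each gain is nearly constant in $\mu$ except near at most $n$ thresholds, which are the eigenvalues of the optimal closed-loop state covariance. For time-invariant systems, on the time scale $\log(1/\mu)$ and away from the terminal time, the gains converge to a staircase of distinct stabilizing gains. The first step is triggered by the fastest closed-loop mode and the last by the slowest.

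## 1. Introduction

Convex programs over Q-functions allow optimal controllers to be computed directly from data. For linear time-invariant (LTI) systems, the primal-dual view of [2] led to the model-free SDP of [3]. Related programs for nonlinear systems appear in [4]. Vahedi Noori and Babazadeh [1] extended the approach to finite-horizon LTV systems. They show that the time-varying Q-function solves a single SDP built from $n+m$ experiments, and they read all feedback gains from its solution.

An SDP is solved only to finite accuracy, typically by following its central path. For a fixed, strictly complementary SDP, this path approaches the analytic center of the optimal set at rate $O(\mu)$ [5], with an instance-dependent constant. Barrier errors have also been studied for finite Markov decision problems whose objective weights every state-action pair [6]. For stationary passivity inequalities, the analytic center is described by Riccati-like equations and, in discrete time, gives a stabilizing feedback [7, 8]. A different data-driven LQ program is known to degenerate under noise [9].

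These results do not say which gains the SDP of [1] produces on a long horizon. Its objective weights time zero only, and its later stages are felt only through the optimal closed loop, which decays exponentially. The limits $\mu\to0$ and $N\to\infty$ therefore compete, even with exact data. We have not found this question in the literature.

The contributions, for noise-free data and invertible state matrices, are as follows.

(i) The optimal set and the limit of the central path are identified. The limit is not the Q-function.

(ii) Every approximately centered point is shown to give a nearly optimal cost from time zero, with a bound that involves no norms of the plant.

(iii) Under the uniformity conditions of Assumption 1, matching upper and lower bounds are obtained for the gain error. Each gain is shown to be nearly piecewise constant in $\log\mu$, with at most $n$ steps.

(iv) For controllable LTI systems with a positive definite state weight, all levels and switching times of the limiting staircase are determined.

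Section 2 states the problem. Section 3 proves (i) and (ii), and Section 4 proves (iii) and (iv). Section 5 gives a closed-form example.

**Notation.** For symmetric $M$, we write $M[z]=z^TMz$, and $M[x,u]$ when $z$ stacks $x$ and $u$. The norm $\|\cdot\|$ is Euclidean or spectral. The relation $a\asymp b$ means $cb\le a\le Cb$, in the semidefinite order for matrices.

## 2. Problem setup

Consider the system
$$x(k+1)=A_kx(k)+B_ku(k),\qquad k=0,\dots,N-1,\tag{1}$$
with cost $Q_f[x(N)]+\sum_k(Q_k[x(k)]+R_k[u(k)])$, where $Q_f,Q_k\succeq0$ and $R_k\succ0$. A discount factor $\gamma$ is absorbed by multiplying $A_k$ and $B_k$ by $\sqrt\gamma$. **Throughout, every $A_k$ is invertible**, as it is for sampled continuous-time systems.

Put $E_k=[A_k\ \ B_k]$ and $\Lambda_k=\operatorname{diag}(Q_k,R_k)$. Starting from $P_N=Q_f$, the Riccati recursion defines the Q-function $\mathcal Q_k=\Lambda_k+E_k^TP_{k+1}E_k$ and splits it into value and advantage,
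$$\mathcal Q_k[x,u]=P_k[x]+H_k[u-K_k^*x],\qquad H_k=R_k+B_k^TP_{k+1}B_k.\tag{2}$$
The optimal closed loop
$$F_k=A_k+B_kK_k^*=(I+B_kR_k^{-1}B_k^TP_{k+1})^{-1}A_k$$
is invertible. Let $\Phi(j,k)$ be its transition matrix, and let
$$\Gamma_k=\Phi(k,0)\Phi(k,0)^T$$
be the optimal state covariance.

For a gain sequence $K$, let $J(K)$ be the cost summed over the $n$ unit initial states, and let $\Gamma_k^K$ be its state covariance, with $\Gamma_0^K=I$. With $J^*=\operatorname{tr}P_0$, identity (2) gives
$$J(K)-J^*=\sum_k\operatorname{tr}\big(H_k(K_k-K_k^*)\Gamma_k^K(K_k-K_k^*)^T\big).\tag{3}$$

The columns of $D_k$ are the state-input samples of $n+m$ noise-free experiments at time $k$. We assume that $D_k$ is invertible. The successor states are $X_{k+1}=E_kD_k$.

**Problem 1** ([1, Problem 4]). Maximize $\operatorname{tr}W$ over symmetric $W,G_0,\dots,G_{N-1}$, subject to nonnegativity of the quadratic forms
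$$\begin{aligned}
&G_0[x,u]-W[x],\\
&G_{k+1}[X_{k+1}g,u]-(G_k-\Lambda_k)[D_kg],\qquad k\le N-2,\\
&Q_f[X_Ng]-(G_{N-1}-\Lambda_{N-1})[D_{N-1}g].
\end{aligned}$$
The gains are read off as $K_k=-(G_k)_{22}^{-1}(G_k)_{21}$.

Substituting $z=D_kg$ turns these forms into
$$\begin{aligned}
\mathcal C_0[x,u]&=G_0[x,u]-W[x],\\
\mathcal C_{k+1}[z,u]&=\Lambda_k[z]+G_{k+1}[E_kz,u]-G_k[z],\\
\mathcal C_N[z]&=\Lambda_{N-1}[z]+Q_f[E_{N-1}z]-G_{N-1}[z].
\end{aligned}\tag{4}$$
Up to an additive constant, the barrier objective of Problem 1 is therefore
$$f_\mu=\frac{\operatorname{tr}W}{\mu}+\sum_{k=0}^N\log\det\mathcal C_k.\tag{5}$$
Its maximizer is the *central point*, with matrices $G_k^\mu$ and gains $K_k^\mu$. It does not depend on the data, so better excitation cannot change any conclusion below. The single-trajectory LTI program [1, Problem 5], with a square invertible data matrix, also reduces to (4).

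A strictly feasible point is *$\eta$-central* if $f_\mu\ge\max f_\mu-\eta$ there. For instance, a point with Newton decrement $\lambda\le0.68$ is $\lambda^2$-central [10, §9.6.3].

## 3. Optimal set and central path of the SDP

Every $G_k$ with $T_k:=(G_k)_{22}\succ0$ can be written uniquely as
$$G_k[x,u]=(P_k-Y_k)[x]+T_k[u-K_kx],\qquad K_k=K_k^*+L_k.\tag{6}$$
Thus $Y_k$ is the value error and $L_k$ is the gain error. Put $Y_N=0$.

At time $k$, use the coordinates $z=(x,v)$ with $v=u-K_k^*x$. The dynamics become $\hat E_k=[F_k\ \ B_k]$. Define
$$\begin{aligned}
M_k[x,v]&=Y_k[x]+H_k[v]-Y_{k+1}[F_kx+B_kv],\\
Z_{k+1}[x,v]&=M_k[x,v]-T_k[v-L_kx],\qquad Z_0=P_0-Y_0-W.
\end{aligned}$$
With $\hat E_{-1}=I$, equations (2), (4) and (6) give
$$\mathcal C_k[z,u]=Z_k[z]+T_k[u-K_k\hat E_{k-1}z]\quad(k<N),\qquad \mathcal C_N=Z_N.\tag{7}$$
Hence strict feasibility means that all $Z_k$ and $T_k$ are positive definite, and $\det\mathcal C_k=\det Z_k\det T_k$ for $k<N$.

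**Theorem 1.** *(i) The optimal solutions of Problem 1 are exactly*
$$W=P_0,\qquad G_k[x,u]=P_k[x]+T_k[u-K_k^*x],\qquad 0\preceq T_k\preceq H_k.$$
*(ii) For every gain sequence $K$ and every $\epsilon>0$, some strictly feasible point has gains $K$ and $\operatorname{tr}W>J^*-\epsilon$.*

**Proof.** (i) Insert the optimal input for $u$ in (4). Backward induction gives $G_k\preceq\mathcal Q_k$ and $W\preceq P_0$ at every feasible point. The listed points are feasible by (2), so a feasible point is optimal exactly when $W=P_0$.

Along an optimal trajectory, the forms (4) sum to $(P_0-W)[x(0)]$. At an optimal point they therefore all vanish along that trajectory, which gives $G_k[x(k),K_k^*x(k)]=P_k[x(k)]$. Here $x(k)$ is arbitrary, since $\Phi(k,0)$ is invertible. The nonnegative form $\mathcal Q_k-G_k$ thus vanishes on $v=0$, so it equals $(H_k-T_k)[v]$. Finally, $T_k\succeq0$ because it is a diagonal block of $\mathcal C_k$.

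(ii) Take $Y_k=t^{k+1}I$ for $k<N$ and $W=P_0-2tI$. For small $t>0$, the matrix $Z_0$ and all $M_k$ are positive definite. Then take $L_k=K_k-K_k^*$ and $T_k=sI$ with $s>0$ sufficiently small. ∎

**Remark 1.** The KKT argument for [1, Theorem 2] shows that the Q-function is optimal. It is not the only optimal solution, although that statement suggests so. The gain formula of [1] remains correct at every exact optimum with all $T_k\succ0$. By (ii), however, a small optimality gap alone says nothing about the gains.

**Theorem 2.** *For each $\mu>0$, the central point exists and is unique. It satisfies $Z_0=\mu I$ and, with $F_k^c=F_k+B_kL_k$ and matrices $\Sigma_0,\dots,\Sigma_{N-1}\succ0$,*
$$Y_k[x]+H_k[v]-Y_{k+1}[F_kx+B_kv]=\Sigma_k^{-1}[x]+2T_k[v-L_kx],\tag{8}$$
$$\Sigma_{k+1}=F_k^c\Sigma_k(F_k^c)^T+B_kT_k^{-1}B_k^T,\tag{9}$$
*where $\Sigma_0=I/\mu$ and (9) defines $\Sigma_N$. As $\mu\to0$ with $N$ fixed,*
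$$G_k^\mu[x,u]\to P_k[x]+\tfrac12H_k[u-K_k^*x].$$

**Proof.** By Theorem 1, strictly feasible points exist and the optimal set is compact. By convexity, $J^*-\operatorname{tr}W$ then grows at least linearly at infinity on the feasible set. The other terms of (5) grow at most logarithmically, so a maximizer exists. It is unique because $(W,G)\mapsto(\mathcal C_k)_k$ is injective and $\log\det$ is strictly concave.

Fix $Y$ with all $M_k\succ0$. Maximizing over $W$ gives $Z_0=\mu I$. Next, complete the square:
$$M_k[x,v]=\Sigma_k^{-1}[x]+\hat H_k[v-\hat L_kx],\qquad \hat H_k=H_k-B_k^TY_{k+1}B_k.$$
Put
$$O=[-L_k\ \ I]M_k^{-1}[-L_k\ \ I]^T=\hat H_k^{-1}+(L_k-\hat L_k)\Sigma_k(L_k-\hat L_k)^T$$
and $\hat T=O^{1/2}T_kO^{1/2}$. Then $Z_{k+1}\succ0$ means $\hat T\prec I$, and
$$\log\det Z_{k+1}+\log\det T_k=\log\det M_k-\log\det O+\log\det\big(\hat T(I-\hat T)\big).$$
This is maximal exactly when $L_k=\hat L_k$ and $\hat T=I/2$. Then $2T_k=\hat H_k$, which proves (8).

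It follows that $Y$ maximizes
$$-\operatorname{tr}Y_0/\mu+\sum_k(\log\det M_k+\log\det\hat H_k).$$
Stationarity in $Y_0$ gives $\Sigma_0=I/\mu$. Stationarity in $Y_{k+1}$ gives
$$\Sigma_{k+1}=\hat E_kM_k^{-1}\hat E_k^T+B_k\hat H_k^{-1}B_k^T,$$
which is (9).

Comparing blocks in (8) yields
$$\begin{aligned}
2T_k&=H_k-B_k^TY_{k+1}B_k, & 2T_kL_k&=B_k^TY_{k+1}F_k,\\
H_kL_k&=B_k^TY_{k+1}F_k^c, & Y_k&=\Sigma_k^{-1}+F_k^TY_{k+1}F_k^c.
\end{aligned}\tag{10}$$
Setting $v=0$ in (8) gives, by backward induction,
$$Y_k\succeq\Sigma_k^{-1}+F_k^TY_{k+1}F_k\succeq\Sigma_k^{-1}.\tag{11}$$

Now consider the *auxiliary process*
$$x_{k+1}=F_kx_k+B_kv_k,\qquad v_k=L_kx_k+w_k,$$
where $x_0$ and the $w_k$ are independent and centered, with covariances $I/\mu$ and $T_k^{-1}$. Then $x_k$, $v_k$ and $(x_k,v_k)$ have covariances $\Sigma_k$, $V_k:=L_k\Sigma_kL_k^T+T_k^{-1}$ and $Z_{k+1}^{-1}$. Taking expectations in (8) and summing gives
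$$\operatorname{tr}Y_0/\mu+\sum_k\operatorname{tr}(H_kV_k)=(n+2m)N.\tag{12}$$
Hence $Y_0\to0$ as $\mu\to0$, and (11) gives $Y_k\to0$ for all $k$. By (10), $T_k\to H_k/2$ and $L_k\to0$. ∎

Centrality supplies the performance guarantee that the optimality gap does not.

**Theorem 3.** *The gains $\tilde K$ of any $\eta$-central point satisfy*
$$J(\tilde K)-J^*\le e^\eta(n+2m)N\mu.$$
*Moreover, the numbers $\theta_k=\|T_k^{1/2}(\tilde K_k-K_k^\mu)\Sigma_k^{1/2}\|^2$ satisfy $\prod_k(1+\theta_k)\le e^\eta$, where $T_k$ and $\Sigma_k$ belong to the central point.*

**Proof.** Mark the given point by tildes and put $\Delta_k=\tilde K_k-K_k^\mu$. For positive definite matrices, let
$$\mathcal D(\tilde C,C)=\operatorname{tr}(C^{-1}\tilde C-I)-\log\det(C^{-1}\tilde C)\ge0.$$
The $\mathcal C_k$ are affine in the variables, and the gradient of $f_\mu$ vanishes at the central point. Hence $\sum_k\mathcal D(\tilde{\mathcal C}_k,\mathcal C_k)\le\eta$.

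For $k<N$, use (7) and $\hat E_{k-1}Z_k^{-1}\hat E_{k-1}^T=\Sigma_k$ to obtain
$$\begin{aligned}
\mathcal D(\tilde{\mathcal C}_k,\mathcal C_k)
&=\mathcal D(\tilde Z_k,Z_k)+\operatorname{tr}\big(\tilde T_k(T_k^{-1}+\Delta_k\Sigma_k\Delta_k^T)\big)-m-\log\det(T_k^{-1}\tilde T_k)\\
&\ge\log\det(I+T_k\Delta_k\Sigma_k\Delta_k^T)\ge\log(1+\theta_k).
\end{aligned}$$
This proves the second claim.

Next, $Z_{k+1}[x,\tilde L_kx]=\Sigma_k^{-1}[x]+T_k[\Delta_kx]\le(1+\theta_k)\Sigma_k^{-1}[x]$. Equivalently,
$$\begin{bmatrix}I\\\tilde L_k\end{bmatrix}\Sigma_k\begin{bmatrix}I\\\tilde L_k\end{bmatrix}^T\preceq(1+\theta_k)Z_{k+1}^{-1}.$$
Induction from $\Gamma_0^{\tilde K}=\mu\Sigma_0$ gives $\Gamma_k^{\tilde K}\preceq\mu\prod_{j<k}(1+\theta_j)\,\Sigma_k$, and then $\tilde L_k\Gamma_k^{\tilde K}\tilde L_k^T\preceq\mu e^\eta V_k$. Now apply (3) and (12). ∎

## 4. Gains along the central path

Theorem 3 concerns trajectories that start at time zero, and these barely test the late gains. A disturbance entering later does test them. We therefore study the gains themselves, under the following standing assumption.

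**Assumption 1.** There are $\beta\ge1$ and an integer $h\ge1$ with two properties.

- The matrices $A_k^{\pm1},B_k,Q_k^{\pm1},R_k^{\pm1},Q_f$ have norm at most $\beta$.
- For $h\le k\le N$, every $x$ can be reached at time $k$ from the origin at time $k-h$ by an input sequence of norm at most $\beta\|x\|$.

From now on $0<\mu\le1$. Positive constants depend only on $n,m,\beta,h$, and $c,C$ may change from line to line.

Steering to the origin in $h$ steps, or using zero input when fewer steps remain, gives $P_k\preceq CI$. Thus $K_k^*$, $H_k^{\pm1}$ and $F_k^{\pm1}$ are bounded. The pair $(F_k,B_k)$ inherits the reachability property, with $C$ in place of $\beta$. Since $P_k\succeq Q_k+F_k^TP_{k+1}F_k$, there are constants $\rho<1$ and $b\ge2$ such that
$$\|\Phi(j,k)\|\le C\rho^{j-k}\quad(j\ge k),\qquad \|F_k^{\pm1}\|^2\le b.\tag{13}$$

### 4.1. The exact order of the gain error

The main estimate compares $\Sigma_k$ with the optimal covariance, uniformly in the horizon.

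**Lemma 1.** *Under Assumption 1, for $0\le k<N$,*
$$\Sigma_k\asymp I+\Gamma_k/\mu,\qquad T_k\asymp I,\qquad \|Y_k\Sigma_k^{1/2}\|+\|L_k\Sigma_k^{1/2}\|\le C.$$

**Proof.** Let $\Phi^c$ be the transition matrix of $F^c$. By (9), $\|\Sigma_j^{-1/2}\Phi^c(j,k)\Sigma_k^{1/2}\|\le1$. Iterating the last identity in (10) gives
$$Y_k=\sum_{j=k}^{N-1}\Phi(j,k)^T\Sigma_j^{-1}\Phi^c(j,k).$$
Therefore
$$\|Y_k\Sigma_k^{1/2}\|\le\sum_{j=k}^{N-1}\|\Sigma_j^{-1/2}\Phi(j,k)\|.\tag{14}$$
Let $y=\max_k\|Y_k\|$. By (11) and (13), the right side is at most $C\sqrt y$. Since $\Sigma_0\succeq I$, we get $\|Y_0\|\le C\sqrt y$, and (11) extends this bound to $k<h$.

For $k\ge h$, sum (8) along a trajectory that reaches a given unit vector from the origin in $h$ steps. The right side of (8) is nonnegative, so $\|Y_k\|\le C$. Thus $y\le C(1+\sqrt y)$, and so $y\le C$. It follows that $\Sigma_k\succeq cI$ and $\|Y_k\Sigma_k^{1/2}\|\le C$.

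By (10), $2T_k\preceq H_k$ and
$$H_kL_k\Sigma_k^{1/2}=B_k^TY_{k+1}F_k^c\Sigma_k^{1/2},\qquad H_kT_k^{-1/2}=2T_k^{1/2}+B_k^TY_{k+1}B_kT_k^{-1/2}.$$
By (9), each of $F_k^c\Sigma_k^{1/2}$ and $B_kT_k^{-1/2}$ equals $\Sigma_{k+1}^{1/2}$ times a contraction. Both right sides are therefore bounded. This proves the claims on $L_k$ and $T_k$, and gives $V_k\preceq CI$.

In the auxiliary process,
$$x_k-\Phi(k,0)x_0=\sum_{j<k}\Phi(k,j+1)B_jv_j.$$
The right side has bounded second moment, by (13) and the triangle inequality in $L^2$. Hence $\Sigma_k\preceq2\Gamma_k/\mu+CI$ and $\Gamma_k/\mu\preceq2\Sigma_k+CI$. Together with $\Sigma_k\succeq cI$, this proves the first claim. ∎

**Theorem 4.** *Let Assumption 1 hold, and put*
$$\varepsilon_k=\frac{\mu}{\mu+\lambda_{\min}(\Gamma_k)},\qquad r_k=\varepsilon_k\min\Big\{N-k,\ 1+\log\frac1{\varepsilon_k}\Big\}.$$
*Then $\|Y_k\|\asymp r_k$ for $0\le k<N$, and*
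$$\max_{k-h\le j<k}\|K_j^\mu-K_j^*\|\asymp r_k\qquad(h\le k<N).$$

**Proof.** Fix $k$. Lemma 1 gives $\|\Sigma_k^{-1}\|\asymp\varepsilon_k$ and, for $k\le j<N$,
$$\Psi_j:=\Phi(j,k)^T\Sigma_j^{-1}\Phi(j,k)\asymp\big(\Gamma_k/\mu+\Phi(j,k)^{-1}\Phi(j,k)^{-T}\big)^{-1}.$$
Thus $\|\Psi_j\|\le C\min\{\varepsilon_k,\rho^{2(j-k)}\}$. By (14),
$$\|Y_k\|\le C\sqrt{\varepsilon_k}\sum_{i=0}^{N-k-1}\min\{\sqrt{\varepsilon_k},\rho^i\}\le Cr_k.$$

Conversely, (11) gives $Y_k\succeq\sum_j\Psi_j$, and (13) gives $\Psi_j\succeq c(\Gamma_k/\mu+b^{j-k}I)^{-1}$. Evaluate these forms at a unit eigenvector for $\lambda_{\min}(\Gamma_k)$. Each $j$ with $b^{j-k}\le1/\varepsilon_k$ contributes at least $c\varepsilon_k$. Hence $\|Y_k\|\ge cr_k$.

For the gains, (10) and Lemma 1 give
$$\|L_j\|\le C\|Y_{j+1}\|,\qquad \|B_j^TY_{j+1}B_j\|=\|2T_jL_jF_j^{-1}B_j\|\le C\|L_j\|.\tag{15}$$
By (13), $r_{j+1}\asymp r_k$ for $k-h\le j<k$. This proves the upper bound.

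For the lower bound, write a unit vector as $x=\sum_{j=k-h}^{k-1}\Phi(k,j+1)B_jv_j$ with bounded $v_j$. By (11) and (15),
$$Y_k[x]\le h\sum_jY_{j+1}[B_jv_j]\le C\max_j\|L_j\|.\qquad∎$$

**Corollary 1.** *Let Assumption 1 hold and let $k<N$.*

*(i) If $k\le c\log(1/\mu)$, then $\|K_k^\mu-K_k^*\|\le C\sqrt\mu$.*

*(ii) If $k\ge C(1+\log(1/\mu))$, then $\max_{k-h\le j<k}\|K_j^\mu-K_j^*\|\ge c$.*

*(iii) Every $\eta$-central point satisfies $\sum_j\|\tilde K_j-K_j^\mu\|^2\le C(e^\eta-1)$.*

**Proof.** By (13), $b^{-k}\le\lambda_{\min}(\Gamma_k)\le C\rho^{2k}$. With suitable constants, this gives $\varepsilon_{k+1}\le C\mu^{3/4}$ in (i) and $\varepsilon_k\ge1/2$ in (ii). Apply Theorem 4 and (15). Part (iii) follows from Theorem 3, since $T_k,\Sigma_k\succeq cI$. ∎

Accurate central gains on the whole horizon thus require $\mu$ to be exponentially small in $N$. By (iii), inexact centering changes at most $C(e^\eta-1)/\delta^2$ gains by more than $\delta$, whatever the horizon.

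### 4.2. The staircase for LTV systems

Theorem 4 shows that accuracy is lost when $\mu$ passes the smallest eigenvalue of $\Gamma_k$. The remaining eigenvalues determine what replaces the optimal gain.

**Theorem 5.** *Let Assumption 1 hold. There is a constant $\alpha>0$ such that the following hold for $0\le k<N$.*

*(i) If $0<\mu\le\mu'\le1$, $\kappa\ge1$, and $\Gamma_k$ has no eigenvalue in $[\mu/\kappa,\kappa\mu']$, then*
$$\|K_k^\mu-K_k^{\mu'}\|+\|G_k^\mu-G_k^{\mu'}\|\le C\kappa^{-\alpha}.$$

*(ii) Let $\gamma_i$ be the $i$th smallest eigenvalue of $\Gamma_k$, and let $s_i=\mu/(\mu+\gamma_i)$. Then the $i$th largest eigenvalue of $Y_k$ lies between $cs_i$ and $C\sqrt{s_i}$.*

The bound in (i) does not depend on $\mu'/\mu$. Between thresholds, tightening the tolerance by any factor barely changes the gain. By (ii), each threshold is a true step of $G_k^\mu$: one more direction of the value function is resolved as $\mu$ falls below it.

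**Proof.** Lemma 1 and (11) give $Y_k\succeq\Sigma_k^{-1}$ and $Y_k^2\preceq C\Sigma_k^{-1}$. Monotonicity of eigenvalues proves (ii).

For (i), we may assume that $\kappa$ is large, since all quantities are bounded. Suppose first that every eigenvalue of $\Gamma_k$ exceeds $\kappa\mu'$. By Theorem 4 and (10), the matrices $Y_k$, $L_k$ and $T_k-H_k/2$ are then $O(\kappa^{-1/2})$ for both parameters, and the claim follows.

Otherwise $b^{-k}\le\lambda_{\min}(\Gamma_k)<1/\kappa$, so
$$k\ge\ell:=\lfloor\log\kappa/(2\log b)\rfloor.$$
Let $\mathcal V_k$ be spanned by the eigenvectors with eigenvalues above $\kappa\mu'$. Put $\mathcal V_j=\Phi(j,k)\mathcal V_k$, and let $\Xi_j$ be an orthonormal basis matrix of $\mathcal V_j^\perp$. For $|j-k|\le\ell$, the identity $\Gamma_j=\Phi(j,k)\Gamma_k\Phi(j,k)^T$ and (13) give
$$\Gamma_j\succeq\sqrt\kappa\,\mu'(I-\Xi_j\Xi_j^T),\qquad \Xi_j^T\Gamma_j\Xi_j\preceq\frac{\mu}{\sqrt\kappa}I.$$
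Lemma 2 of Appendix A therefore applies to both central points, with the same subspaces and $\omega=\kappa^{-1/4}$. By Lemmas 2 and 3, their values of $(Y_k,T_k,L_k)$ differ by at most $C\sqrt{\ell(\vartheta^\ell+\omega)}$, where $\vartheta<1$. This is at most $C\kappa^{-\alpha}$ for a suitable $\alpha>0$. Now use (6). ∎

### 4.3. Special case: LTI systems

Let $A,B,Q,R$ be constant, with $A$ invertible, $(A,B)$ controllable and $Q\succ0$. Assumption 1 then holds with $h=n$. Let $P,H,K,F$ be the infinite-horizon counterparts of $P_k,H_k,K_k^*,F_k$. The latter converge to the former as $N-k\to\infty$ [11].

We attach a gain to each $F$-invariant subspace $\mathcal V\ne\mathbb R^n$. Let $\Xi$ be an orthonormal basis matrix of $\mathcal V^\perp$. Put $\bar F=\Xi^TF\Xi$, $\bar B=\Xi^TB$ and
$$\bar M[x,v]=\bar Y[x]+H[v]-\bar Y[\bar Fx+\bar Bv].$$

**Problem 2.** Maximize $\log\det\bar M+\log\det\bar M_{22}$ over symmetric $\bar Y$ with $\bar M\succ0$.

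A small positive multiple of the solution of $X-\bar F^TX\bar F=I$ is feasible. Every feasible $\bar Y$ is positive definite by stability, and the feasible set is bounded by controllability. The objective is strictly concave, so there is a unique maximizer. As in Theorem 2, it gives a constant solution $(\bar Y,\bar\Sigma,T,\bar L)$ of (8) and (9) for $(\bar F,\bar B,H)$. Define
$$K^{\mathcal V}=K+\bar L\,\Xi^T,\qquad K^{\mathbb R^n}=K.$$

**Theorem 6.** *Let $A$ be invertible, $(A,B)$ controllable and $Q\succ0$. For each eigenvalue $\lambda$ of $F$, put*
$$\tau_\lambda=\frac1{2\log(1/|\lambda|)}.$$
*Let $\tau>0$ differ from every $\tau_\lambda$, and let $\mathcal V_\tau$ be the real spectral subspace of the eigenvalues with $\tau_\lambda>\tau$.*

*(i) If $\mu\to0$, $k/\log(1/\mu)\to\tau$ and $N-k\to\infty$, then $K_k^\mu\to K^{\mathcal V_\tau}$.*

*(ii) The gain $K^{\mathcal V_\tau}$ is stabilizing and agrees with $K$ on $\mathcal V_\tau$.*

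*(iii) Different subspaces $\mathcal V_\tau$ give different gains.*

If the optimal poles have $q$ distinct moduli, the staircase therefore has exactly $q+1$ levels, and only the first is the LQ gain.

**Proof.** (i) We use a Floquet-type factorization of the Riccati closed loop; compare [12]. Put $\tilde P_j=P_j-P$. Then
$$\tilde P_j[x]=\min_v\{H[v]+\tilde P_{j+1}[Fx+Bv]\},$$
which gives
$$F_j+BH^{-1}B^T\tilde P_{j+1}F_j=F,\qquad \tilde P_j=F^T\tilde P_{j+1}F_j.$$
Let $\mathcal W=F\mathcal WF^T+BH^{-1}B^T$ and $\Theta_j=I+\mathcal W\tilde P_j$. The two identities imply $\Theta_{j+1}F_j=F\Theta_j$. Hence
$$\Theta_j\Phi(j,0)=F^j\Theta_0.\tag{16}$$

Fix $\ell\ge2h$, write $\mathcal V=\mathcal V_\tau$, and consider $|j-k|\le\ell$. Both $\Theta_j$ and $\Theta_0$ tend to $I$. The spectral radius formula gives
$$\sigma_{\min}(F^j|_{\mathcal V})^2/\mu\to\infty,\qquad \|\bar F^j\|^2/\mu\to0,\tag{17}$$
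where a condition on a zero-dimensional space is void. If $\mathcal V=\mathbb R^n$, then $\varepsilon_{k+1}\to0$, and Theorem 4 and (15) prove the claim.

Otherwise put $\mathcal V_j=\Theta_j^{-1}\mathcal V$. Then $F_j\mathcal V_j=\mathcal V_{j+1}$, and we may choose bases $\Xi_j\to\Xi$. By (16) and (17), Lemma 2 applies with $\omega\to0$. The reduced matrices tend to $(\bar F,\bar B,H)$. The constant solution from Problem 2 is therefore also an approximate solution in the sense of Appendix A, with error tending to zero. Lemma 3 yields
$$\limsup\|K_k^\mu-K^{\mathcal V}\|^2\le C\ell\vartheta^\ell,$$
with constants independent of $\ell$. Now let $\ell\to\infty$.

(ii) The closed loop $F^c=A+BK^{\mathcal V}$ equals $F$ on $\mathcal V$. On the quotient it induces $\bar F+\bar B\bar L$, which is stable by the stationary equation (9) and controllability.

(iii) Suppose that $\mathcal V\subsetneq\mathcal V'$ give the same gain. Lift the solution for $\mathcal V$ by
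$$Y=\Xi\bar Y\Xi^T,\qquad \Omega=\Xi\bar\Sigma^{-1}\Xi^T,\qquad L=\bar L\Xi^T.$$
Do the same for $\mathcal V'$, with zero matrices and $T'=H/2$ if $\mathcal V'=\mathbb R^n$. Both lifts satisfy the stationary form of (8), with $\Omega$ or $\Omega'$ in place of $\Sigma^{-1}$.

By (10), $F=(I-BH^{-1}B^TY)F^c$, so $F^c$ is invertible. From $B^TYF^c=HL=B^TY'F^c$ we get $B^TY=B^TY'$, and thus $T=T'$.

Let $\Sigma\succ0$ solve $\Sigma=F^c\Sigma(F^c)^T+BT^{-1}B^T$. Uniqueness for the reduced Lyapunov equation gives $\bar\Sigma=\Xi^T\Sigma\,\Xi$. Consequently,
$$\Omega[x]=\min_{\xi\in\mathcal V}\Sigma^{-1}[x+\xi]\ \ge\ \min_{\xi\in\mathcal V'}\Sigma^{-1}[x+\xi]=\Omega'[x].$$
Subtracting the two copies of (8) now gives
$$(Y-Y')[Fx+Bv]\le(Y-Y')[x]\quad\text{for all }x,v.$$
Stability implies $Y-Y'\succeq0$, and reachability from the origin implies $Y-Y'\preceq0$. Thus $Y=Y'$, which contradicts $\ker Y=\mathcal V\ne\mathcal V'=\ker Y'$. ∎

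### 4.4. Comparison with existing results

The $O(\mu)$ estimate of [5] concerns a fixed SDP. For Problem 1, Theorem 4 shows that its constant must grow exponentially with $N$, and it gives the error for every $\mu\le1$.

The stationary forms of (8) and (9) are close to the analytic-center equations of [7, 8]. They differ by a factor of two, caused by the extra term in Problem 2. The stability argument in Theorem 6(ii) is the one used in [8]. The new feature is that a single finite-horizon solution passes through the centers of a whole chain of quotient systems, at explicit times. This also differs from turnpike theorems such as [13], where solutions stay near one steady state.

**Remark 2.** The staircase can be removed without additional data, by the classical device of weighting every state and action [14]. Replace the objective of Problem 1 by $\operatorname{tr}W+\sum_k\operatorname{tr}G_k$. All feasible points satisfy $W\preceq P_0$ and $G_k\preceq\mathcal Q_k$, so the Q-function becomes the unique optimum. Every feasible point with optimality gap $\epsilon$ then satisfies $\sum_k\|\mathcal Q_k-G_k\|\le\epsilon$.

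## 5. Illustrative example

The values below are obtained in closed form; no solver was run.

**Example 1.** Let $A=B=R=1$, $Q=(1-\lambda)^2/\lambda$ and $Q_f=(1-\lambda)/\lambda$, with $0<\lambda<1$. Then $P_k=Q_f$, and the optimal gain is $\lambda-1$ at every time.

Let $p$ be the closed-loop pole on the second level. The stationary equations (10) give
$$Y=H(1-\lambda/p),\qquad 2T=H\lambda/p,\qquad \Sigma^{-1}=Y(1-\lambda p).$$
Equation (9) then becomes
$$\lambda p^2-2(1+\lambda^2)p+3\lambda=0,$$
and $p$ is its root in $(0,1)$.

For $\lambda=1/2$, the limiting gain changes from $-0.5$ to $(3-\sqrt{13})/2\approx-0.303$. The threshold $\Gamma_k=\mu$ lies at $k=\log(1/\mu)/\log4$, which is about $13$ for $\mu=10^{-8}$. Yet for $N=100$, Theorem 3 bounds the excess cost by $3\times10^{-6}$. Agreement of costs from time zero, as reported in [1], is therefore compatible with large errors in most of the gains.

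The effect on a late disturbance can be arbitrarily large in relative terms. As $\lambda\to1$, we have $p=1-Q+O(Q^2)$. The infinite-horizon cost of the second gain from a unit state is
$$\frac{Q+(1-p)^2}{1-p^2}\to\frac12,$$
while the optimal cost tends to zero.

## 6. Conclusion

For noise-free data and invertible state matrices, centering makes the data-ensemble SDP nearly optimal in cost, although its central path does not converge to the Q-function. Under Assumption 1, the central gains are accurate for a logarithmic number of steps. They then follow a staircase governed by the spectrum of the optimal state covariance. Weighting every stage in the objective removes the effect.

The results cover exact and approximately centered points of the logarithmic barrier. Infeasible-start methods, first-order solvers and singular state matrices are not treated.

## Appendix A: Reduced centering equations

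Fix $k$ and $\ell$ with $2h\le\ell\le k<N$, and let $\mathcal I=\{j<N:|j-k|\le\ell\}$. Let $\mathcal V_j\ne\mathbb R^n$ be subspaces with $F_j\mathcal V_j=\mathcal V_{j+1}$, and let $\Xi_j$ be an orthonormal basis matrix of $\mathcal V_j^\perp$. Put
$$\bar F_j=\Xi_{j+1}^TF_j\Xi_j,\qquad \bar B_j=\Xi_{j+1}^TB_j,\qquad \bar E_j=[\bar F_j\ \ \bar B_j].$$
Then $\Xi_{j+1}^TF_j=\bar F_j\Xi_j^T$. Hence $\bar F_j$ is invertible, and the reduced system inherits uniform reachability.

An *$\omega$-solution* is a family $(\bar Y_j,\bar\Sigma_j,T_j,\bar L_j)_{j\in\mathcal I}$ with the following properties.

- The matrices $\bar\Sigma_j$ and $T_j$ are positive definite, and $\bar Y_j,\bar L_j,\bar\Sigma_j^{\pm1},T_j^{\pm1}$ are bounded by a constant $C_0$.
- Equations (8) and (9) hold for $(\bar F_j,\bar B_j,H_j)$ up to matrix errors of norm at most $\omega$, whenever $j,j+1\in\mathcal I$.
- If $N-1\in\mathcal I$, then (8) holds there to the same accuracy, with $\bar Y_N=0$.

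For such a family, let $\bar S_j$ be the inverse of the form $\bar\Sigma_j^{-1}[x]+T_j[v-\bar L_jx]$. Its leading block is $\bar\Sigma_j$, and the right side of the reduced equation (9) is $\bar E_j\bar S_j\bar E_j^T$.

**Lemma 2.** *Let Assumption 1 hold. Suppose that $0<\omega\le c$ and, for $j\in\mathcal I$,*
$$\Gamma_j\succeq\mu\omega^{-2}(I-\Xi_j\Xi_j^T),\qquad \Xi_j^T\Gamma_j\Xi_j\preceq\mu I.$$
*Then the central point gives a $C\omega$-solution with $C_0\le C$, consisting of $T_j$ and*
$$\bar Y_j=\Xi_j^TY_j\Xi_j,\qquad \bar\Sigma_j=(\Xi_j^T\Sigma_j^{-1}\Xi_j)^{-1},\qquad \bar L_j=L_j\Xi_j.$$
*Moreover, $\|Y_j-\Xi_j\bar Y_j\Xi_j^T\|+\|L_j-\bar L_j\Xi_j^T\|\le C\omega$.*

**Proof.** Lemma 1 gives $cI\preceq\bar\Sigma_j\preceq\Xi_j^T\Sigma_j\Xi_j\preceq CI$ and the other required bounds. It also gives
$$\|\Sigma_j^{-1/2}(I-\Xi_j\Xi_j^T)\|\le C\omega.$$
Since $Y_j\Sigma_j^{1/2}$, $L_j\Sigma_j^{1/2}$ and $\Sigma_j^{-1/2}$ are bounded, the restrictions of $Y_j$, $L_j$ and $\Sigma_j^{-1}$ to $\mathcal V_j$ have norm at most $C\omega$. This proves the last claim. Substituting $x=\Xi_j\bar x$ in (8) then proves the reduced equation (8).

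To treat (9), write it in terms of bounded matrices:
$$\Sigma_{j+1}^{-1}[x']=\min_v Z_{j+1}[F_j^{-1}(x'-B_jv),v].$$
By (8), $Z_{j+1}\succeq M_j/2$. The part of this expression that is quadratic in $v$ is therefore at least
$$\tfrac12M_j[-F_j^{-1}B_jv,v]\ge\tfrac12H_j[v].$$
The minimum is thus a Schur complement with a uniformly positive pivot. A small perturbation of size $O(\omega)$ in $Z_{j+1}$ changes it by $O(\omega)$.

Replace $Z_{j+1}[x,v]$ by $\bar S_j^{-1}[\Xi_j^Tx,v]$, which is such a perturbation. The minimum becomes
$$\min\{\bar S_j^{-1}[\bar z]:\bar E_j\bar z=\Xi_{j+1}^Tx'\}=(\bar E_j\bar S_j\bar E_j^T)^{-1}[\Xi_{j+1}^Tx'].$$
Hence $\|\bar\Sigma_{j+1}^{-1}-(\bar E_j\bar S_j\bar E_j^T)^{-1}\|\le C\omega$. Both $\bar\Sigma_{j+1}$ and $\bar E_j\bar S_j\bar E_j^T$ are bounded, so they also differ by at most $C\omega$. ∎

**Lemma 3.** *Let Assumption 1 hold, and let $\delta$ denote the difference between two $\omega$-solutions with $\omega\le1$. Then*
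$$\|\delta\bar Y_k\|^2+\|\delta T_k\|^2+\|\delta\bar L_k\|^2\le C\ell(\vartheta^\ell+\omega),$$
*where $C$ and $\vartheta<1$ depend only on $n,m,\beta,h,C_0$.*

**Proof.** Drop the bars and mark the second solution by primes. Put
$$d_j=\|\delta\Sigma_j\|+\|\delta T_j\|+\|\delta L_j\|,\qquad \phi_j=\operatorname{tr}(\delta Y_j\,\delta\Sigma_j),$$
with $d_j=\phi_j=0$ for $j\ge N$. Here $M_j$ denotes the right side of (8). Suppressing $j$, we have
$$\operatorname{tr}(MS')=\operatorname{tr}(\Sigma^{-1}\Sigma')+2\operatorname{tr}(TT'^{-1})+2\operatorname{tr}(T\,\delta L\,\Sigma'\delta L^T).$$
Combining the four identities of this kind gives
$$\begin{aligned}
-\operatorname{tr}(\delta M\,\delta S)={}&\operatorname{tr}(\Sigma^{-1}\delta\Sigma\,\Sigma'^{-1}\delta\Sigma)+2\operatorname{tr}(T^{-1}\delta T\,T'^{-1}\delta T)\\
&+2\operatorname{tr}(T\,\delta L\,\Sigma'\delta L^T)+2\operatorname{tr}(T'\delta L\,\Sigma\,\delta L^T)\ \ge\ cd_j^2.
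\end{aligned}$$
By the approximate equations (8) and (9), the left side equals $\phi_{j+1}-\phi_j+O(\omega)$. Thus
$$cd_j^2\le\phi_{j+1}-\phi_j+C\omega\qquad(k-\ell\le j<k+\ell).\tag{18}$$

Let $j,j-h\in\mathcal I$. Subtract the two copies of (8), and sum along a bounded trajectory from the origin at time $j-h$ to an arbitrary unit vector at time $j$. This gives
$$\|\delta Y_j\|\le C\Big(\omega+\sum_{i=j-h}^{j-1}d_i\Big).\tag{19}$$
Equation (9) gives $\|\delta\Sigma_j\|\le C(d_{j-1}+\omega)$. Therefore
$$|\phi_j|\le C\Big(\omega+\sum_{i=j-h}^{j-1}d_i^2\Big).\tag{20}$$

We finish with the hole-filling argument of [15]. Let $\mathcal E(t)=\sum_{j=k-t}^{k+t-1}d_j^2$. For $h\le t\le\ell-h$, sum (18) from $k-t$ to $k+t+h-1$ and apply (20) at both ends:
$$\mathcal E(t)\le C\big(\mathcal E(t+h)-\mathcal E(t)\big)+C\ell\omega.$$
Hence
$$\mathcal E(t)\le\frac{C}{C+1}\mathcal E(t+h)+\ell\omega.$$
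Iterating and using $\mathcal E(\ell)\le C\ell$ gives $\mathcal E(h)\le C\ell(\vartheta^\ell+\omega)$. This bounds $d_k^2$ and, through (19), $\|\delta Y_k\|^2$. ∎
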